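# Simultaneous Time and Space Bounds for Default Logic and Autoepistemic Logic of Bounded Tree Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** On inputs of bounded tree width, extension existence for default logic and expansion existence for autoepistemic logic have a linear-time algorithm and, separately, a logspace algorithm. We show that one deterministic algorithm comes close to both bounds. Fix the tree width and $\varepsilon>0$, and let the relational structure of the theory, of size $n$, be given by read-only linked occurrence lists. Then a random access machine solves both problems in time $O(n^{1+\varepsilon})$ with $O(\log n\log\log n)$ bits of work space. No tree decomposition is supplied. The same holds for every property definable in monadic second-order logic.

If the structure is a plain list of tuples, a Turing machine achieves time $O(n^{2+\varepsilon})$ in the same space. In that model we show unconditionally that the exponent 2 is optimal for default logic with negation.

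## 1 Introduction

Default logic [26] and autoepistemic logic [22] formalize reasoning whose conclusions may later be withdrawn. In both, it is $\Sigma_2^p$-complete to decide whether a theory admits a stable set of beliefs [14]. Continuing work of Gottlob, Pichler and Wei [15], Meier, Schmidt, Thomas and Vollmer [21] encoded theories as relational structures. For structures of fixed tree width they obtained time $O(n)$ and space $O(\log n)$.

These bounds belong to two different algorithms. The first uses the theorems of Bodlaender [2] and Courcelle [8] and stores an entire tree decomposition. The second uses the theorem of Elberfeld, Jakoby and Tantau [10], whose time bound is a polynomial of degree growing with the tree width. Later work improved the role of the parameter in the running time, for default logic [12] and for monadic second-order (MSO) logic in general [17]. Tree decompositions of bounded width can also be computed in almost linear time with $O(n)$ bits [16]. We know of no earlier algorithm for these problems that combines almost linear time with polylogarithmic space.

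In this paper we obtain time $O(n^{1+\varepsilon})$ and space $O(\log n\log\log n)$ simultaneously, for fixed tree width and $\varepsilon>0$. The product of time and space thus drops from roughly quadratic to almost linear. Compared with the two separate algorithms, we lose a factor $n^\varepsilon$ in time and a factor $\log\log n$ in space. The result assumes random access to the structure, with the occurrences of each element linked in an arbitrary order. The number of occurrences is unrestricted.

Some assumption on input access is necessary. For Turing machines that read a list of tuples we obtain time $O(n^{2+\varepsilon})$, and we prove that extension existence requires a time–space product of $\Omega(n^2)$.

The algorithm repeatedly shrinks the input graph and never stores the smaller graphs. A round that shrinks by a factor of about $R$ must therefore simulate a step in the new graph by little more than $R$ steps in the old one. Achieving this ratio, especially at vertices of high degree, is the main work. We build on the following ideas.

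- Graph reduction is due to Arnborg et al. [1], and its combination with bounded searches in adjacency lists to Bodlaender and Hagerup [3].
- Section 6 is related to partition oracles [9, 18] and to the detection of local cuts by truncated depth-first search [5].
- Recursion with one shared pointer is used by Reingold [25], and choosing leaders by local comparisons is familiar from in-place permutation [11].
- Our equality test is catalytic in the sense of [4]. Such tests with constantly many free bits are due to Pyne, Sheffield and Wang [24].

## 2 Preliminaries

*Machines and Inputs.* Inputs are read-only, space is measured in bits, and a random access machine (RAM) has words of $O(\log n)$ bits. The size $n$ of a relational structure is its number of elements plus its number of tuples. Elements are numbered consecutively.

The *list form* of a structure gives the number of elements and then the tuples, with their relation symbols, in any order. The *linked form* has an array of tuples and an array of elements. Each element points into a doubly linked list through its occurrences in the tuples, again in any order.

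*Tree width.* The tree width of a structure is that of its Gaifman graph. We write $N(S)$ for the set of neighbours of $S$ outside $S$. We use three known facts.

**(F1)** Let $v\notin T$. Among the connected vertex sets that contain $v$, avoid $T$ and have at most $a$ neighbours, at most $4^a$ are maximal under inclusion. This is the bound on important separators [20, 6], applied to $v$ and a new vertex joined to $T$.

**(F2)** Let $G$ have tree width at most $k$, and put $b=2k+2$. Every vertex set $Z$ has a superset $Z'$ with $|Z'|\le b|Z|$ such that each component of $G-Z'$ has at most $b$ neighbours. For nonnegative vertex weights of total $m$, one can delete at most $(k+1)m/s$ vertices so that each component has weight at most $s$. These are the usual steps in constructing a protrusion decomposition; see [13].

**(F3)** For fixed $q$ and $a$, graphs with a fixed set of edge colours and at most $a$ ordered boundary vertices have finitely many MSO types of quantifier rank $q$. Replacing a subgraph that is attached only at its boundary by one of the same type preserves all sentences of rank at most $q$ [8, 19]. Connectivity is MSO-definable. So is tree width at most $k$, by its finite list of excluded minors [27].

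*Default Logic.* Fix a finite set $B$ of Boolean connectives. A $B$-default theory $(W,D)$ consists of a finite set $W$ of $B$-formulae and a finite set $D$ of rules $\frac{\alpha:\beta}{\gamma}$ over $B$-formulae. Let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains $\gamma$ for every rule with $\alpha\in\Gamma(E)$ and $\neg\beta\notin E$. A *stable extension* is a set $E$ with $\Gamma(E)=E$.

*Autoepistemic Logic.* Here formulae may also use an operator $L$, and $L\varphi$ counts as an atom for propositional consequence. A *stable expansion* of $\Sigma$ is a set
$$E=\mathrm{Th}\big(\Sigma\cup\{L\varphi\mid\varphi\in E\}\cup\{\neg L\varphi\mid\varphi\notin E\}\big).$$
A set $\Lambda$ is *$\Sigma$-full* if it chooses one of $L\varphi,\neg L\varphi$ for each subformula $L\varphi$ of $\Sigma$, and chooses $L\varphi$ exactly when $\Sigma\cup\Lambda\models\varphi$. A stable expansion exists iff a full set exists [23].

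## 3 MSO-Encodings

Our upper bounds come from the following theorem, which is proved in Sections 6–8.

**Theorem 1.** *Fix an MSO sentence $\varphi$, a number $k$ and $\varepsilon>0$. For structures of size $n$ and tree width at most $k$, the truth of $\varphi$ can be decided deterministically in space $O(\log n\log\log n)$ and, simultaneously,*

1. *in time $O(n^{1+\varepsilon})$ on a RAM, given the linked form;*
2. *in time $O(n^{2+\varepsilon})$ on a Turing machine, given the list form.*

*The hidden constants depend on $\varphi$, $k$ and $\varepsilon$.*

We encode formulae as in [21]. The elements are the subformulae. Unary relations mark variables, constants and the given formulae, and $\mathrm{conn}_{f,i}(x,y)$ says that $y$ has main connective $f$ and $i$th argument $x$.

Since $B$ is finite, a formula $\mathrm{val}(M)$ can state that membership in $M$ obeys the truth table of every connective and constant. The subformulae in such an $M$ are exactly those true under some assignment. A set $F$ implies a set $F'$ iff every such $M$ containing $F$ contains $F'$.

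**Corollary 2.** *For structures of fixed tree width, the implication problem for sets of $B$-formulae can be solved within the bounds of Theorem 1.*

## 4 Default Logic

The structure $\mathcal A_{(W,D)}$ of [21] marks the members of $W$. It has one further element for each rule, related to the rule's prerequisite, justification and conclusion.

**Lemma 3.** *There is an MSO sentence that holds in $\mathcal A_{(W,D)}$ iff $(W,D)$ has a stable extension.*

*Proof.* For $H\subseteq D$, let $E_H$ be the deductive closure of $W$ and the conclusions of $H$. By quantifying over sets that satisfy $\mathrm{val}$, we can express $\alpha\in E_H$ and $\neg\beta\notin E_H$. Let $\mathrm{closed}(H',H)$ say that $H'$ contains every rule with $\alpha\in E_{H'}$ and $\neg\beta\notin E_H$. Take the sentence
$$\exists H\,\big(\mathrm{closed}(H,H)\land\forall H'\,(\mathrm{closed}(H',H)\to H\subseteq H')\big).$$
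For any $E$, we have $\Gamma(E)=E_{H(E)}$, where $H(E)$ is the least set $H'$ containing every rule with $\alpha\in E_{H'}$ and $\neg\beta\notin E$. The sentence says that $H=H(E_H)$ for some $H$, and then $E_H$ is a stable extension. Conversely, if $E$ is a stable extension, then $H(E)$ is a witness. ∎

Holding $H$ fixed in the justifications matters. The sentence in [21] asks instead for a minimal set of rules that equals its own set of applicable rules. For $W=\{q\}$ and $D=\{\frac{p:p}{p},\frac{q:\neg p}{p}\}$, the first rule forms such a set, although there is no stable extension.

Lemma 3 and Theorem 1 give our main result.

**Theorem 4.** *Fix $B$, $k$ and $\varepsilon>0$, and let $\mathcal A_{(W,D)}$ have size $n$ and tree width at most $k$. Given this structure in linked form, a deterministic RAM decides extension existence simultaneously in time $O(n^{1+\varepsilon})$ and space $O(\log n\log\log n)$. Given the list form, a deterministic Turing machine does so in time $O(n^{2+\varepsilon})$ and the same space.*

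A crossing argument in the style of Cobham [7] shows that the second exponent is optimal.

**Theorem 5.** *Let $\neg\in B$. Suppose that a deterministic Turing machine with one input head decides extension existence for structures of tree width at most 5 in list form, in time $T$ and space $S\ge\log n$. Then $TS=\Omega(n^2)$.*

*Proof.* For $I,J\subseteq\{1,\dots,r\}$, put $W=\{x_i\mid i\in I\}$. For every $i\le r$, include the rules $\frac{x_i:x_i}{x_i}$ and $\frac{a_i:p_i}{\neg p_i}$, where $a_i=x_i$ if $i\in J$ and $a_i=p_i$ otherwise. The structure has size $\Theta(r)$, and its components have at most six elements.

If $I\cap J=\emptyset$, then $\mathrm{Th}(W)$ is a stable extension. If $i\in I\cap J$, then $\neg p_i\in\Gamma(E)$ iff $\neg p_i\notin E$, so there is none.

List first the tuples that depend on $I$, then the at least $r$ tuples that depend on neither set, and then those that depend on $J$. Two players who hold $I$ and $J$ can simulate the machine, sending $O(S)$ bits each time its head crosses the middle block. They decide disjointness with $O(S(1+T/r))$ bits, whereas $r$ bits are necessary. Since $T\ge r$, the claim follows. ∎

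## 5 Autoepistemic Logic

The structure $\mathcal A_\Sigma$ marks the members of $\Sigma$ and the $L$-prefixed subformulae. We regard $\varphi$ as the argument of $L\varphi$ and record this pair as for any connective. This is needed for the structure to determine $\Sigma$.

**Lemma 6.** *There is an MSO sentence that holds in $\mathcal A_\Sigma$ iff $\Sigma$ has a stable expansion.*

*Proof.* Let $\mathrm{val}$ leave the $L$-prefixed subformulae unconstrained. Assert that there is a set $P$ of such subformulae with the following property: $L\varphi\in P$ iff $\varphi$ belongs to every $M$ that satisfies $\mathrm{val}$, contains $\Sigma$ and agrees with $P$ on the $L$-prefixed subformulae. This says that a full set exists. ∎

**Theorem 7.** *Fix $B$, $k$ and $\varepsilon>0$. If $\mathcal A_\Sigma$ has tree width at most $k$, then expansion existence can be decided within the simultaneous bounds of Theorem 4, for the same machines and input forms.*

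This follows from Lemma 6 and Theorem 1.

## 6 Local Separators

We now begin the proof of Theorem 1. Graphs are directed, loop-free and edge-coloured, and may have parallel edges. In logic, each colour is a binary relation. Neighbours, connectivity and tree width ignore directions.

Turn the input into a graph $G_0$ with a vertex for each element and each tuple. Join each tuple to its entries by edges whose colours give the relation and the position. Add one vertex joined to all elements by edges of a further colour. This graph is connected and has tree width at most $k+2$. We rename this bound $k$ and call connected graphs of tree width at most $k$ *admissible*.

To *subdivide* an edge of colour $a$, replace it by a directed path whose last edge has colour $a$ and whose other edges have a special colour *wire*. Since $k\ge2$, this preserves admissibility.

Translate $\varphi$ into a sentence about $G_0$. Then restrict its quantifiers to vertices without an incoming wire edge, and read "edge of colour $a$" as "zero or more wire edges followed by an edge of colour $a$". The resulting MSO sentence $\psi$ holds in $G_0$ iff $\varphi$ holds in the input. Its truth in any graph is unaffected by subdivision.

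*Darts.* Every edge has two *darts*, one at each end. A vertex may also have *blank* darts, which belong to no edge. The darts at each vertex form a nonempty cyclic list. There are three *moves*: to the next, the previous and the opposite dart. A blank dart is its own opposite. The volume $\mathrm{vol}(S)$ is the number of darts at the vertices of $S$.

*Parameters.* Fix an integer $\ell\ge2$ with $4/(\ell-1)<\varepsilon$. For a sufficiently large constant power of two $\tau$, put
$$\rho=\tau^\ell,\qquad s_t=\rho^t,\qquad R=s_\ell,\qquad \Delta=\rho^2R,\qquad b=2k+2 .$$
The letter $c$ denotes constants that may depend on $\psi,k,\ell$ but not on $\tau$. In this section and the next, the same applies to $O(\cdot)$, and $\tilde O(\cdot)$ also hides powers of $\log R$. Throughout both sections, $G$ is admissible and has $m>m_0$ darts, where $m_0$ is a sufficiently large multiple of $R$.

*Local programs.* Give every dart and vertex a numerical *label*, and every dart a *rank* in $\{1,\dots,R\}$. Our constructions are correct for all choices, including choices with ties. Expectations refer to independent uniform ranks and independent uniform labels in $(0,1]$.

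A *local program* moves a pointer through the darts. It sees the label and rank of the current dart, and which of the last $\Delta$ visited darts equal it. At a non-blank dart it also sees the colour, the direction, the label of the vertex, and which non-blank darts among the last $\Delta$ have the same vertex.

The program uses labels only in comparisons. It may remember its whole run, and internal computation is free. Its number of moves must be bounded independently of $G$ and the labels, so it is a finite decision table. The *cost* of a run is one plus its number of moves.

An *$(s,a)$-set* is a connected vertex set of volume at most $s$ with at most $a$ neighbours. Let $U_{s,a}(v)$ be the union of all $(s,a)$-sets that contain $v$. Note that $u\in U_{s,a}(v)$ iff $v\in U_{s,a}(u)$. The *view* of a vertex set consists of its darts and their opposites, with all links, labels and vertex identifications.

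**Lemma 8.** *For each $a$ there is $c_a$ such that $U_{s,a}(v)$ is empty or a $(c_as,c_a)$-set. If $c_as\le\Delta$, a local program started at a dart of $v$ finds this set and its view at cost at most $c_as$.*

*Proof.* We describe a walk that recognizes all darts and vertices it has visited. It will have length $O_a(s)$, which gives both the program and the volume bound.

To *inspect* a dart is to visit it and its opposite. We maintain a set of *discovered* vertices. A discovered vertex is *finished* once all its darts have been inspected and all its neighbours are discovered. Initially only $v$ is discovered, and we record the one-vertex path $(v)$.

A *probe* is a depth-first search through undiscovered vertices, interrupted just before its $(s+1)$st inspection. If it is interrupted, we record its stack as a path. Thus the recorded paths are disjoint and contain all discovered unfinished vertices.

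A *sweep* starts at a vertex of a recorded path and follows that path in one direction. It inspects the darts of each vertex in turn and launches a probe at every undiscovered neighbour. It stops at the end of the path, or when it has made more than $(a+1)s$ inspections, including those of its probes, and no probe is running.

We perform $2a+1$ rounds. In a round, let $T$ be the set of discovered unfinished vertices. Let $H$ consist of the discovered vertices and the edges at finished vertices. If $v\in T$, put $T'=\{v\}$. Otherwise choose a minimal $T'\subseteq T$ such that every connected set of $H$ that contains $v$, has at most $a$ neighbours in $H$ and meets $T$ also meets $T'$. Sweep in both directions from every vertex of $T'$.

We first bound $|T'|$ when $v\notin T$. By minimality, each $u\in T'$ is the only member of $T'$ in one of these connected sets. Delete $u$ from that set and take the component of $v$. This component avoids $T'$ and has at most $a+1$ neighbours, one of which is $u$. So $u$ is a neighbour of one of the maximal sets in (F1), and $|T'|\le(a+1)4^{a+1}$.

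Hence there are $O_a(1)$ sweeps, each with $O_a(s)$ inspections. Travelling to a sweep and along its path also takes $O_a(s)$ moves.

Now fix an $(s,a)$-set $S\ni v$. Call a probe *leaky* if it discovers a vertex of $N(S)$. At most $a$ probes are leaky. Any other probe that meets $S$ stays in $S$ and is therefore not interrupted. So at most $a+1$ recorded paths ever meet $S$. They contain at most $a$ vertices of $N(S)$ in total, and hence at most $2a+1$ maximal subpaths inside $S$. Call these subpaths *segments*.

Sweeping through a segment takes at most $as$ inspections in leaky probes and at most $s$ others. The two sweeps from a vertex of a segment therefore finish the whole segment. If $S$ is not entirely finished, the component of $v$ in the part of $H$ induced by $S$ meets $T$, and hence meets $T'$. Each round thus finishes a new segment until $S$ is finished. After $2a+1$ rounds, every such $S$ is finished.

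Finally, apply (F1) with $T$ the complement of $U_{s,a}(v)$. If nonempty, $U_{s,a}(v)$ is the union of at most $4^a$ sets with at most $a$ neighbours each. ∎

Call a vertex property *$s$-local* if, for some $c$, its value at $v$ is determined by the view of $U_{cs,c}(v)$, with $v$ marked if that set is nonempty. For $s\le R$, Lemma 8 evaluates it at cost $O(s)$.

Such evaluations compose. Suppose $S\ni v$ is a $(cs,c)$-set and $u\in S\cup N(S)$. Every $(cs,c)$-set containing $u$ forms, together with $S$, a $(2cs,2c)$-set. Therefore one view around $v$ determines an $s$-local property on all of $S\cup N(S)$.

A vertex set is *clean* if the darts in its view have distinct labels.

**Lemma 9.** *For $2\le s\le R$ there is a vertex set $Z_s$ with $s$-local membership and expected size $\tilde O(m/s)$ such that every component of $G-Z_s$ is a clean $(cs,b)$-set.*

*Proof.* Write $U=U_{s,b}$. Call $v$ *good* if $U(v)\neq\emptyset$ and $U_{2s,2b}(v)$ is clean. For good $v$, let $z(v)$ be the vertex that carries the dart of least label at $U(v)$. Let $Z^0$ consist of all vertices that are not good, together with the sets $N(U(z(v)))$ for all good $v$.

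Let $K$ be a component of $G-Z^0$ and $v\in K$. Since $v\in U(z(v))$, we have
$$K\subseteq U(z(v))\subseteq U_{2s,2b}(v).$$
So $K$ is clean and has volume $O(s)$. Choose a smallest subset of $K$ whose deletion splits $K$ into components with at most $b$ neighbours in $G$, breaking ties lexicographically by dart labels. Adding these subsets to $Z^0$ gives $Z_s$. By (F2), $|Z_s|\le b|Z^0|$.

Goodness and $z(v)$ are determined by the view of $U_{2s,2b}(v)$. If $u$ is good and lies in $N(U(z(v)))$, then $v\in U_{3s,3b}(u)$. By composition, $Z^0$ is $s$-local. The displayed inclusion then shows that $Z_s$ is $s$-local too.

It remains to estimate $|Z^0|$, and we may assume that all labels are distinct. By (F2), fix a set $Y$ of $O(m/s)$ vertices, independent of the labels, such that all components of $G-Y$ are $(s,b)$-sets. Every vertex outside $Y$ is good. Each value $z=z(v)$ contributes $O(1)$ vertices to $Z^0$. There are three cases.

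*Neither $U(v)$ nor $U(z)$ meets $Y$.* Then $U(z)$ is a component of $G-Y$, so its neighbours lie in $Y$.

*The set $U(v)$ avoids $Y$, but $U(z)$ contains some $x\in Y$.* Then $U(v)$ is a component of $G-Y$, and this component determines $z$. It contains both $z\in U(x)$ and $v\notin U(x)$, so it meets $N(U(x))$. There are $O(1)$ such components for each $x$.

*The set $U(v)$ contains some $x\in Y$.* Fix $x$. There are $O(s)$ possible vertices $v$. If $2^{j-1}<\mathrm{vol}(U(v))\le2^j$, then $U(v)\subseteq U_{2^j,c}(x)$, a set with $O(2^j)$ darts. In expectation, $O(\log s)$ of these darts have label at most $2^{1-j}\ln s$. For each $v$, the least label at $U(v)$ exceeds this threshold with probability at most $1/s$. Summing over the $O(\log s)$ values of $j$ gives $O(\log^2s)$ expected values of $z$ for each $x$. ∎

**Lemma 10.** *There are sets $V(G)=X_0\supseteq\dots\supseteq X_\ell$ such that $X_t$ is $s_t$-local, its expected size is $\tilde O(m/s_t)$, and every component of $G-X_t$ is a clean $(cs_t,b^t)$-set.*

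*Proof.* Put $Z=Z_{s_t}$ and call the components of $G-X_{t-1}$ old. Let $X_t$ consist of the vertices of $X_{t-1}$ that lie in $Z$ or are adjacent to an old component meeting $Z$. Then $|X_t|\le b^{t-1}|Z|$. A vertex outside $Z$ lies in a $(cs_t,b)$-set, and the union of that set with any adjacent old component is a $(cs_t,c)$-set. Locality follows by composition.

An old component that meets $Z$ remains a component. Every other component $K$ of $G-X_t$ lies in a component $K_0$ of $G-Z$. A neighbour of $K$ either lies in $N(K_0)$, or lies in $K_0$ and is adjacent to an old component meeting $Z$. In the second case, that old component meets $N(K_0)$. Each vertex of $N(K_0)$ thus accounts for at most $b^{t-1}$ neighbours of $K$. ∎

## 7 Bundles

The set $X_\ell$ is small, but many tiny pieces may be attached to it. We now group these pieces. Most darts must be able to learn at small cost that they no longer represent a group.

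An *$X_t$-bridge* is either a single edge with both ends in $X_t$, or the set of all edges that meet one component of $G-X_t$. Its *attachments* are its vertices in $X_t$. Since $G$ is connected and $m>m_0$, a bridge has between 1 and $b^\ell$ attachments. Order its darts by label. A tie can occur only in a single edge, and then the tail comes first.

**Lemma 11.** *Apart from at most $k|X_t|$ bridges, the attachment set of every $X_t$-bridge can be assigned to one of its members, its owner, so that no vertex owns more than $2^k$ sets.*

*Proof.* Contract each component of $G-X_t$ to one vertex. The result has a chordal supergraph with an elimination order in which each vertex has at most $k$ later neighbours, and these form a clique. At most $k|X_t|$ contracted vertices come after one of their attachments. The attachments of every other bridge form a clique, and we let the earliest of them be the owner. ∎

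A dart is a *stopper* if none of the next $R$ darts in its cyclic list has larger rank.

**Lemma 12.** *From any dart, a stopper is reached in fewer than $R^2$ forward moves. The expected number of stoppers at $X_t$ is $\tilde O(m/s_t)$. Testing a dart for being a stopper has expected cost $O(\log R)$.*

*Proof.* The rank can increase at most $R-1$ times, which gives the first claim. A dart has rank at least that of $j$ given other darts with probability at most $1/(j+1)+1/R$. So a list of length $r$ has at most $1+2r/R$ stoppers in expectation, and $X_t$ is independent of the ranks. The test ends at the first larger rank, after $R$ moves, or on returning to its start. Summing the same probabilities bounds its cost. ∎

A *bundling* of $X_t$ partitions the $X_t$-bridges into *bundles*. All bridges in a bundle have the same attachments. One of them is the *leader*, and at each attachment one dart of the leader is a *port* of the bundle.

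A *recognizer* is a local program that starts at any dart $d$, returns to $d$, and reports whether $d$ is a stopper and whether it is a port. At a port it also visits the entire bundle and outputs a labelled copy of it, with routes to its ports. The *total cost* of a recognizer is the sum of its costs over all starting darts.

**Lemma 13.** *A bundling of $X_{t-1}$ with $\nu$ bundles and a recognizer of total cost $C$ yields a bundling of $X_t$ with at most $\nu$ bundles and a recognizer of total cost $O(C+s_t\nu)$.*

*Proof.* Keep every bundle whose attachments all lie in $X_t$. Each other old bundle lies inside a single new bridge $J$, and $J$ is a union of such bundles. Make $J$ a bundle by itself. At an attachment $y$, take the least dart of $J$ at $y$. The old bundle containing this dart has a port at $y$, which becomes the port of $J$.

At $d$, first run the old recognizer. If $d$ is an old port, find its $X_t$-bridge $J$ at cost $O(s_t)$, using Lemmas 8 and 10. If the old bundle is kept, repeat the old answer.

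Otherwise $J$ comes from a clean component. Comparing labels with the copy of the old bundle therefore decides whether $d$ is a port of $J$. Only in that case, run the old recognizer at all darts of $J$ to find the other ports. Since $J$ has at most $b^\ell$ ports, the old recognizer is called $O(1)$ times at each dart. ∎

Fix a bundling obtained from Lemma 13, with recognizer $\Pi$ of total cost $C_\Pi$. The *weight* of a dart is the cost of $\Pi$ at that dart. We will merge bundles with equal attachments, always keeping the leader and ports of one of them.

**Lemma 14.** *Suppose that such merges have produced $\nu$ bundles with a recognizer of total cost $C$, and let $1\le g\le\Delta/2$. Further merges give a recognizer of total cost $O(C+g\nu)$. If all vertex labels are distinct, they leave*
$$O\big(|X_t|+\sigma+C_\Pi/g\big)$$
*bundles, where $\sigma$ is the number of stoppers at $X_t$.*

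*Proof.* The *signature* of a bundle, and of its ports, is the sorted list of the labels of its attachments. We perform steps $j=1,\dots,b^\ell$. If a signature has at least $j$ entries and they are distinct, the port at the $j$th attachment is *active* in step $j$.

Let $d$ be active, and let $d'$ be the next current port in its list with the same signature. Then $d'$ is also active. Join $d$ to $d'$ if

- the interval $(d,d']$ of the list contains no stopper,
- the interval $[d,d']$ has weight at most $g$, and
- the two bundles have the same attachments.

If $d'=d$, the interval is the whole list. Every list contains a stopper, so the joins form disjoint paths. These have bounded length by Lemma 12. Merge the bundles on each path, keeping the leader and ports of the first.

A *scan* finds the join that leaves or enters an active port. It walks along the list and runs $\Pi$ at each dart. It aborts as soon as the weight or stopper condition fails, if necessary in the middle of a run of $\Pi$. It calls the current recognizer only where $\Pi$ reports a port with the right signature, and it ends at the first current port among these.

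To compare attachments, the scan then runs $\Pi$ at one port, walks to the other, and runs $\Pi$ there. This takes at most $2g\le\Delta$ moves, so equal vertices are recognized. Apart from its calls to the current recognizer, a scan costs $O(g)$.

The new recognizer first calls the current one. If the starting dart is a port of a bundle with an active port, it goes to that port and scans backwards. If it finds a join, the starting dart is no longer a port. Otherwise it scans forwards repeatedly and glues the copies of the bundles along the path, matching attachments by label. It returns by retracing its moves.

Over all starting darts, each active port is the origin of $O(1)$ scans. In each direction, the scans from only one origin can call the current recognizer at a given dart: that origin must be the nearest current port with the dart's signature. So the new total cost is $O(C+g\nu)$. There are $O(1)$ steps, so this bound holds for all of them together.

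For the count, consider an attachment set with owner $x$, and the step in which its ports at $x$ are active. Two cyclically consecutive ports of this set are joined unless their interval contains a stopper or has weight above $g$. These intervals overlap only at their ends. Hence at most $\sigma_x+2w_x/g$ bundles with this attachment set remain, where $\sigma_x$ is the number of stoppers at $x$ and $w_x$ is the weight of its list. Sum this bound using Lemma 11. ∎

**Lemma 15.** *For every choice of labels and ranks there is an admissible graph $G'$ that agrees with $G$ on $\psi$ and has the following properties.*

1. *Its darts are pairs $(d,j)$, where the location $d$ is a dart of $G$ and $j$ ranges over a fixed finite set. A local program lists the darts located at $d$. The symbol $j$ gives the colour and direction, or says that the dart is blank.*
2. *For non-blank $(d,j)$, the symbol $j$ specifies one of two cases. Either $d$ is non-blank and has the same vertex as $(d,j)$, or the vertex is new and is named by $d$ and an index given by $j$.*
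3. *Each move of $G'$ is performed by a local program on $G$.*
4. *In expectation, $G'$ has $\tilde O(m/R)$ darts, and performing all three moves once from every dart costs $\tilde O(\rho^2m)$.*

*Proof.* We construct bundlings of $X_0,\dots,X_\ell$ whose numbers of bundles $\nu_t$ and total costs $C_t$ satisfy
$$\mathbb E\,\nu_t=\tilde O(m/s_t),\qquad \mathbb E\,C_t=\tilde O(\rho\tau^tm).$$
For $t=0$, each edge is a bundle, and Lemma 12 bounds the cost. For $t\ge1$, Lemma 13 gives a recognizer $\Pi$ with $\mathbb E\,C_\Pi=\tilde O(\rho\tau^{t-1}m)$. Keeping this $\Pi$ fixed, apply Lemma 14 successively with
$$g_i=\rho\tau^{t-1}\cdot s_{t-1}\tau^i\le\Delta/\tau\qquad(i=1,\dots,\ell).$$
By Lemmas 10, 12 and 14, the expected number of bundles after application $i$ is $\tilde O(m/(s_{t-1}\tau^i))$. The same bound holds for $i=0$. So in every application, the additive term $g_i\nu$ has expectation $\tilde O(\rho\tau^tm)$. There are constantly many applications and $s_{t-1}\tau^\ell=s_t$, which proves both estimates.

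Now order the attachments of each final bundle by the order of its ports. Replace the bundle by a fixed representative of its MSO type, for a quantifier rank that covers both $\psi$ and admissibility. By (F3), both properties are preserved, and the representatives have size $O(1)$.

At each vertex of $X_\ell$, keep only the ports and stoppers, as blank darts in their old order. After each port insert the representative's darts at that vertex, located at the port. Locate the darts of the representative's inner vertices at the bundle's least port. This gives properties 1 and 2.

For a move inside a representative, run the recognizer and follow a route to a port. For any other move, walk along the old list, running the recognizer, until the next port or stopper in that direction. Lemma 12 bounds the length of this walk. Over all moves of $G'$, the recognizer is called $O(1)$ times at each old dart. The total cost is thus $O(C_\ell)$. The number of darts is $O(\nu_\ell)$ plus the number of stoppers at $X_\ell$. ∎

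## 8 Recursion in Small Space

We define graphs $G_1,G_2,\dots$ without storing them. In this section $O(\cdot)$ may depend on $\tau$, while $c$ still does not.

A dart of $G_i$ has a name $(d_0,q_1,\dots,q_i)$, where $d_0$ is a dart of $G_0$ and the $q_j$ come from a fixed finite alphabet. The colour, direction and vertex name of a non-blank dart will be computable from its name without any moves. There will be $O(\log n)$ levels, so all names have $O(\log n)$ bits.

A move changes the name in one global *pointer register*. A move in $G_{i+1}$ takes $q_{i+1}$ into a stack frame of constant size, calls moves of $G_i$, and appends a new symbol. Arithmetic uses a common scratch area of $O(\log n)$ bits that holds nothing across calls.

There are also $O(\log n)$ bits of *shared registers*. Every move must work for arbitrary contents of these registers and restore them afterwards. A frame cannot hold a name, so we use the shared registers to compare names. The following test is a variant of the one in [24].

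**Lemma 16.** *Consider a walk of at most $2\Delta$ moves in $G_i$, specified in a stack frame. All equalities between its darts, and between the vertices of its non-blank darts, can be found with an absolute constant number of traversals. This needs $O(1)$ stack bits and polylogarithmic additional time, and it restores the shared registers.*

*Proof.* We treat the constantly many pairs in parallel, with separate registers. Encode names with exactly $\lambda=\Theta(\log n)$ bits, and regard them as vectors of $\lceil\lambda/\lfloor\log_2\lambda\rfloor\rceil$ digits smaller than $\lambda$. Let $\delta$ be the difference of two such vectors. Then $\|\delta\|^2<\lambda^3$. So $\delta=0$ iff $\|\delta\|^2$ is divisible by each of the pairwise coprime odd numbers $2\lambda+1$, $2\lambda+3$ and $2\lambda+5$.

For each of these moduli $p$, use a vector $y$ over $\mathbb Z_p$ and a cyclic bit array $A$ of length $p$. Together they occupy $O(\lambda)$ bits. One traversal adds $\delta$ or $-\delta$ to $y$, by adding or subtracting each name while the pointer is at its dart. Four traversals therefore rotate $A$ by
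$$\|y+\delta\|^2+\|y-\delta\|^2-2\|y\|^2\equiv2\|\delta\|^2\pmod p$$
and leave $y$ unchanged.

Perform this rotation, read $A[0]$, and undo the rotation. Flip $A[0]$, repeat these steps, and flip it back. The two bits read differ iff the rotation is trivial, that is, iff $p$ divides $\|\delta\|^2$. The moves of $G_i$ do not interfere, because they restore the registers. ∎

The next lemma turns the average cost in Lemma 15 into a worst-case bound. An expensive move is cut into pieces, and its intermediate states become part of the graph.

**Lemma 17.** *Let $G_i$ be admissible with $m>m_0$ darts. Each seed of $O(\log\log n)$ bits determines an admissible graph $G_{i+1}$ that agrees with $G_i$ on $\psi$ and is represented as above. A move in $G_{i+1}$ takes at most $\rho^3R$ moves in $G_i$ and polylogarithmic additional time. For some seed, $G_{i+1}$ has at most $\rho m/R$ darts.*

*Proof.* The seed will determine, as functions of the names, the ranks and labels, with labels in $\{1,\dots,Q\}$ for a constant power of two $Q$. Let $G'$ be the graph of Lemma 15.

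*Slices.* We execute a local program in slices. Given its transcript so far, run it for up to $\Delta$ further moves, guessing that two darts or vertices are equal iff their labels are equal. Check the guesses by applying Lemma 16 to the last $2\Delta$ moves, or to all moves if there are fewer. If a guess was wrong, walk back to the first wrong guess, record the correct answer, and end the slice there.

A slice takes at most $c\Delta$ moves and extends the transcript correctly. It can be undone by reversing the recorded moves. If all labels encountered are distinct, only the last slice of a run can be shorter than $\Delta$.

*Subdivision.* A *link* of $G'$ leads from a dart $a$ to the next dart $a'$, or from a tail dart $a$ to its opposite $a'$. Let $h$ be the run that moves from $a$ to $a'$, and $h'$ the run for the inverse move. Replace the link by the following sequence of states.

1. Execute $h$ slice by slice.
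2. Remembering $h$, execute $h'$ slice by slice.
3. Remembering both, follow the moves of $h$ again in pieces of length at most $\Delta$.
4. Remembering $h'$, undo and forget $h$ slice by slice.
5. Undo and forget $h'$ slice by slice.

The sequence begins at $a$ and ends at $a'$. It can be followed in either direction, since executing and undoing a slice are inverse operations. Each transition takes at most $c\Delta\le\rho^3R$ moves.

Turn every intermediate state into a blank dart if the link belongs to a list, and into a subdividing vertex with two darts if the link is an edge. This defines $G_{i+1}$ and preserves both $\psi$ and admissibility.

A state is named by the current dart of $G_i$ and one symbol. The symbol records the kind of link, the known symbols of its ends, the phase, the position in that phase and the remembered transcripts. There are finitely many such symbols. Different states have different names, because reversing the recorded moves recovers an end of the link.

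A subdividing vertex is named by its state, and the other vertices are named as in Lemma 15(2). Thus vertex names can be computed without moves.

*Size.* For a dart $d$ of $G_i$, let $F(d)$ count the darts of $G'$ located at $d$, together with the darts inserted on links that leave them. The number $F(d)$ is bounded, and it depends only on the labels and ranks of at most $K$ darts and vertices within bounded distance of $d$. Both bounds are independent of $Q$. For independent real labels, Lemma 15(4) gives
$$\sum_d\mathbb E\,F(d)\le c(\log R)^c\Big(\frac mR+\frac{\rho^2m}{\Delta}\Big)\le\frac{\rho m}{2R},$$
where the last inequality holds for large $\tau$.

Rounding the labels to $Q$ values changes $F(d)$ only if two of these $K$ labels collide. Choose $Q$ so large that rounding changes each expectation by at most $1/R$.

To generate labels and ranks, use a field with $2^r$ elements. Encode the names of darts and vertices by distinct polynomials of degree $O(\log n)$ with coefficients 0 and 1. Evaluate them at one random point, and apply one random polynomial of degree less than $K$ to the results. Read the label and rank from the bits of the value.

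Any $K$ names receive independent uniform values unless they collide in the first evaluation, which has probability $O(K^2\log n/2^r)$. For a suitable $r=O(\log\log n)$, this changes each expectation by at most another $1/R$. The seed has $(K+1)r$ bits, and the expected size of $G_{i+1}$ is at most $\rho m/R$. ∎

*Proof of Theorem 1.* The graph $G_0$ has $O(n)$ darts. From the linked form, they can be enumerated in linear time, and each move takes constant time.

An enumeration of $G_i$ gives one of $G_{i+1}$. At each dart $d$, list the darts of $G'$ located there, follow their outgoing links through the inserted states, and return to $d$. This takes $O(1)$ moves of $G_i$ per dart $d$ and $O(1)$ bits of state per level.

At each level, try all the polylogarithmically many seeds. For each seed, count the darts of $G_{i+1}$ by enumeration. Store the first seed that meets the size bound of Lemma 17. Stop at the first graph $G_H$ with at most $m_0$ darts. Copy it into work memory and evaluate $\psi$. Since each level shrinks the graph by a factor of at least $R/\rho=\rho^{\ell-1}$,
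$$\rho^{(\ell-1)H}=O(n).$$

The graph $G_i$ has $O(n(\rho/R)^i)$ darts, and a move in it takes time $(\rho^3R)^i(\log n)^{O(1)}$. The product of these bounds is $n\rho^{4i}(\log n)^{O(1)}$. Summing over all levels and all trial seeds gives total time
$$n\rho^{4H}(\log n)^{O(1)}\le n^{1+4/(\ell-1)}(\log n)^{O(1)}=O(n^{1+\varepsilon}).$$

The pointer, stack, enumeration states, counters, scratch area and shared registers use $O(\log n)$ bits in total. The $H=O(\log n)$ seeds use $O(\log n\log\log n)$ bits. This proves part 1.

For part 2, order the occurrences of each element by their positions in the input. Each access to $G_0$ can then be simulated by scanning the input, in time $n(\log n)^{O(1)}$ and space $O(\log n)$. Every other RAM instruction takes polylogarithmic time on the work tape. ∎

## 9 Conclusion

For fixed tree width and linked input, the basic decision problems of default logic and autoepistemic logic can be solved by one deterministic algorithm in almost linear time and almost logarithmic space. On Turing machines with list input, the optimal time exponent for extension existence in this space is 2, provided negation is available. The upper bounds also cover credulous and skeptical reasoning when the query is part of the structure of bounded tree width: add an entailment or non-entailment test to the sentence of Lemma 3 or Lemma 6.

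The hidden constants are very large, and two questions remain open. The factor $\log\log n$ in the space bound comes only from the stored seeds, and we do not know whether it can be removed. We also do not know whether the factor $n^\varepsilon$ in the time bound can be made polylogarithmic while the space stays polylogarithmic.

## References

1. S. Arnborg, B. Courcelle, A. Proskurowski, D. Seese. An algebraic theory of graph reduction. *J. ACM* 40, 1993.
2. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.
3. H. L. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 1998.
4. H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
5. S. Chechik, T. D. Hansen, G. F. Italiano, V. Loitzenbauer, N. Parotsidis. Faster algorithms for computing maximal 2-connected subgraphs in sparse directed graphs. *SODA*, 2017.
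6. J. Chen, Y. Liu, S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica* 55, 2009.
7. A. Cobham. The recognition problem for the set of perfect squares. *Symposium on Switching and Automata Theory*, 1966.
8. B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.* 85, 1990.
9. A. Edelman, A. Hassidim, H. N. Nguyen, K. Onak. An efficient partitioning oracle for bounded-treewidth graphs. arXiv:1106.4587, 2011.
10. M. Elberfeld, A. Jakoby, T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. *FOCS*, 2010.
11. F. E. Fich, J. I. Munro, P. V. Poblete. Permuting in place. *SIAM J. Comput.* 24, 1995.
12. J. K. Fichte, M. Hecher, I. Schindler. Default logic and bounded treewidth. *Inf. Comput.* 283, 2022.
13. F. V. Fomin, D. Lokshtanov, N. Misra, S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. *FOCS*, 2012.
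14. G. Gottlob. Complexity results for nonmonotonic logics. *J. Log. Comput.* 2, 1992.
15. G. Gottlob, R. Pichler, F. Wei. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell.* 174, 2010.
16. F. Kammer, J. Meintrup, A. Sajenko. Space-efficient vertex separators for treewidth. *Algorithmica* 84, 2022.
17. T. Korhonen, D. Lokshtanov, S. Saurabh. Courcelle's theorem in truly linear FPT. arXiv:2607.11230, 2026.
18. A. Kumar, C. Seshadhri, A. Stolman. Random walks and forbidden minors III. arXiv:2102.00556, 2021.
19. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126, 2004.
20. D. Marx. Parameterized graph separation problems. *Theor. Comput. Sci.* 351, 2006.
21. A. Meier, J. Schmidt, M. Thomas, H. Vollmer. On the parameterized complexity of default logic and autoepistemic logic. arXiv:1110.0623, 2011.
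22. R. C. Moore. Semantical considerations on nonmonotonic logic. *Artif. Intell.* 25, 1985.
23. I. Niemelä. Towards automatic autoepistemic reasoning. *JELIA*, 1990.
24. E. Pyne, N. S. Sheffield, W. Wang. Catalytic communication. *ITCS*, 2025.
25. O. Reingold. Undirected connectivity in log-space. *J. ACM* 55, 2008.
26. R. Reiter. A logic for default reasoning. *Artif. Intell.* 13, 1980.
27. N. Robertson, P. D. Seymour. Graph minors XX: Wagner's conjecture. *J. Comb. Theory B* 92, 2004.
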